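# Size-Independent Verification of Causal Order in Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given black-box access to a quantum process and a claimed order of its inputs and outputs, we ask how many queries are needed to check the claim. We give an algorithm that accepts every quantum comb of Kraus rank at most $r$ with the claimed order, and rejects every channel whose Choi state is $\varepsilon$-far from all combs with that order. It makes $\mathrm{poly}(r/\varepsilon)$ queries to the channel and its complex conjugate, regardless of the number $n$ of teeth and the dimension $d$ of the wires. For real channels, only the channel itself is queried. When the initial memory of the comb is an accessible input, $O(r^2+\varepsilon^{-2})$ copies of the Choi state suffice, which is optimal for one-sided error. In general the conjugate cannot be dropped: already for $r=2$, one needs $\Omega(\sqrt n/\varepsilon^2)$ Choi states, or $\Omega(\sqrt d)$ adaptive queries.

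## I. Introduction

A quantum network [1] receives and emits systems in some order, and its users need to know that order. Networks with a definite order are described by quantum combs [2]. Often a candidate order is already at hand, from a specification or from an earlier calibration, and one only needs to know whether it is right. The description of an order grows with the network, but the verdict on it is a single bit. Must the number of experiments behind this verdict grow with the network?

Earlier work has concentrated on discovering the order. Giarmatzi and Costa [3] start from a full classical description of the process. Bai, Wu, Zhu, Hayashi and Chiribella [4, 5] introduced the black-box setting for combs of low Kraus rank $r$. Ref. [4] states a bound of $\tilde O(n^{11}d^{12}r^2\varepsilon^{-8})$ queries, and restricting its tests to one claimed order saves a factor $n^2$. Lower costs are obtained in [4, 5] when correlations are bounded away from zero or visible on pairs of wires.

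Verification is also related to property testing. For $r=1$ a comb is a product of unitaries, and the product test of Harrow and Montanaro [6] (see also [7]) needs a number of queries independent of $n$. For $r\ge2$ the purified Choi state is a matrix product state, and there the analogous statement fails. Soleimanifar and Wright [8] test such states with $O(nr^2/\varepsilon^2)$ copies and prove that $\Omega(\sqrt n)$ are necessary. Lovitz and Lowe [9] prove a nearly linear lower bound for one-sided error when $r\ge 2+\log n$. We know of no earlier method that verifies all combs of a fixed rank $r\ge2$ with $o(n)$ queries.

In this article, we show that causal order can be verified with a number of queries that depends only on the Kraus rank and the accuracy, and does so polynomially. The general algorithm queries the channel and its complex conjugate. Conjugate queries [10] are available whenever the process is given as a circuit, and they are ordinary queries when the channel is real. We also give a much cheaper algorithm, without conjugates, for combs whose initial memory is accessible. Finally, we prove that without either resource the cost must depend on the size of the network.

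## II. Preliminaries

Let $\mathcal C$ be a channel with inputs $A_1,\dots,A_n$ and outputs $B_1,\dots,B_n$, labelled in the claimed order, with $\dim A_k=\dim B_k=d_k\ge2$. Its Choi state is $C$, and $\bar{\mathcal C}$ is the channel with Choi state $\bar C$. We call $\mathcal C$ *real* if $\bar C=C$. System subscripts denote marginals, and $\pi_X$ is the maximally mixed state of $X$. We write $L_k=A_1B_1\cdots A_kB_k$ and $\rho_k=C_{L_k}$, and call $k$ a *cut*.

**Definition 1.** A state $\tau$ on $RL_m$ is *causal after $R$* if
$$\tau_{RL_{k-1}A_k}=\tau_{RL_{k-1}}\otimes\pi_{A_k},\qquad k=1,\dots,m. \tag{1}$$
The set $\mathsf{Comb}$ consists of the channels whose Choi state satisfies (1) with $R$ trivial and $m=n$.

These are the combs with the claimed order [2]. They satisfy $C_{L_kA_{>k}}=\rho_k\otimes\pi_{A_{>k}}$ for every $k$.

**Definition 2.** A *staircase with memory $r$* is a circuit $U_n\cdots U_1$ of unitaries $U_k:MA_k\to B_kM$, where $\dim M=r$. The set $\mathsf{Comb}_r$ consists of the channels obtained from such a staircase by preparing $M$ in a pure state and discarding it at the end.

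This is the model of Assumption 1 in [4]. It contains exactly the combs of Kraus rank at most $r$: condition (1) makes $\operatorname{rank}\rho_k$ nondecreasing, and uniqueness of purifications then supplies the $U_k$.

A *verifier* must, with probability at least $2/3$,

- accept if $\mathcal C\in\mathsf{Comb}_r$;
- reject if $\|C-D\|_1>\varepsilon$ for every $\mathcal D\in\mathsf{Comb}$.

In the second case nothing is assumed about the rank of $\mathcal C$. We take $0<\varepsilon\le1/2$.

For $X\ge0$, let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be the eigenvalues and let $T_j(X)=\sum_{i>j}\lambda_i(X)$. Entropies $H$ use natural logarithms. For $\mathcal C\in\mathsf{Comb}_r$, the state $\rho_k$ has the same nonzero spectrum as the memory state
$$\mu_k=\mathcal E_k(\mu_{k-1}),\qquad \mathcal E_k(X)=\operatorname{Tr}_{B_k}[U_k(X\otimes\pi_{A_k})U_k^\dagger].$$
The channels $\mathcal E_k$ are unital, so they decrease neither $H$ nor any $T_j$.

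The Bures distance $\beta(X,Y)$ of two positive operators is the least Euclidean distance between purifications. It is a metric and does not increase under partial trace. It satisfies $\beta^2\le\|X-Y\|_1$, and $\|X-Y\|_1\le2\beta$ for states. By Uhlmann's theorem it has the *extension property*: for each extension $X'$ of $X$ there is an extension $Y'$ of $Y$ with $\beta(X',Y')=\beta(X,Y)$.

Weak Schur sampling is the measurement $\{\Pi_y\}$ on $N$ copies of a system, where $y$ is a Young diagram and $\Pi_y$ is the corresponding isotypic projector of the symmetric group. It has efficient circuits [11]. We use the following facts.

- **(S1)** $\Pi_y$ is central in the group algebra. Hence it commutes with every $X^{\otimes N}$, and the measurements on nested systems commute [8].
- **(S2)** On $\rho^{\otimes N}$, the number of rows of $y$ is distributed as the length of the longest strictly decreasing subsequence of $N$ independent letters drawn from the spectrum of $\rho$ [12]. In particular, it is at most $\operatorname{rank}\rho$.
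- **(S3)** $\mathbb E\sum_{i\le r}|y_i/N-\lambda_i(\rho)|\le5r/\sqrt N$ for every $\rho$ and $r$ [13, Theorem 1.7].
- **(S4)** For a state $\mu$ on $\mathbb C^r$, one has $\Pi_y\mu^{\otimes N}\le e^{-NH(y/N)}\Pi_y$ and $\operatorname{Tr}\Pi_y\le(N+1)^{r(r-1)/2}e^{NH(y/N)}$ [14].

We also use two standard subroutines whose copy complexity does not depend on the dimension. SWAP tests [15] estimate $\|\rho-\rho'\|_2^2$. The *spectral filter* measures the projector onto the eigenvalues of $\rho$ above a threshold $t$, by phase estimation and density matrix exponentiation [16]. If all eigenvalues are at distance at least $g$ from $t$, it reaches diamond-norm error $\kappa$ with $\mathrm{poly}(1/(g\kappa))$ copies of $\rho$.

## III. Size-independent verification algorithm for general combs

Checking each equation in (1) to constant precision is not enough, because small violations at many cuts may add up. To detect their sum, we run the rank test of [12] at all cuts on the same copies, as in [8].

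> **Function** $\mathtt{ranktest}(\varphi,s,N)$
>
> **Input:** $N$ copies of a state $\varphi$ on $RL_m$.
>
> 1. For $k=1,\dots,m$, perform weak Schur sampling on the copies of $RL_k$.
> 2. Reject if some diagram has more than $s$ rows. Otherwise accept.

For general states this test needs $N$ to grow with $m$. The following proposition, proved in Appendix A, gives conditions under which it does not, and under which it also certifies the direction of time.

**Proposition 1.** *Let $\varphi$ be a state on $RL_m$ with $\dim R=s$, let $\sigma\ge\gamma I$ be a state on $R$, and let $N$ be even. Suppose that*

*(a) $\|\varphi_{RA_1\cdots A_m}-\sigma\otimes\pi_{A_1\cdots A_m}\|_1\le 1/(2N)$;*

*(b) $\mathtt{ranktest}(\varphi,s,N)$ rejects with probability at most $1/32$;*

*(c) either $\gamma=1/s$ and $N\ge128s^2$, or else $N\ge2\cdot10^6s^6/\gamma$ and $\prod_{i\le s}\lambda_i(\varphi)\le e^{1/(24s)}\det\sigma$.*

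*Then $\beta(\varphi,\tau)\le7/\sqrt N$ for a state $\tau$ of the following form: purify $\sigma$ on $RM$, run a staircase with memory $s$ on halves of maximally entangled states, and discard $M$. In particular, $\tau$ is causal after $R$.*

We will apply the proposition to blocks of consecutive teeth, with $R$ a subspace of everything before the block. Condition (a) then says that the inputs of the block do not signal to its past. These inputs have an exponentially large dimension, and this is where the conjugate channel is used.

Let $\mathcal N_a$ be the channel from $A_{>a}$ to $L_a$ with Choi state $C_{L_aA_{>a}}$. One query implements it: feed $A_{\le a}$ with halves of maximally entangled states and discard $B_{>a}$. For the maximally entangled state $\Phi$ on two copies of $A_{>a}$, define
$$\Omega_a=(\mathcal N_a\otimes\bar{\mathcal N}_a)(\Phi).$$
This way of pairing a process with its conjugate is familiar from the Yoshida–Kitaev decoder [17]. Here, if the future can signal to the past, then entangling two futures correlates the two pasts.

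**Lemma 1.** *Let $F=C_{L_aA_{>a}}-\rho_a\otimes\pi_{A_{>a}}$. If $F=0$, then $\Omega_a=\rho_a\otimes\bar\rho_a$. In general, every projector $P$ of rank $s$ on $L_a$ satisfies*
$$\|PFP\|_1\le s^{3/2}\,\|\Omega_a-\rho_a\otimes\bar\rho_a\|_2^{1/2}.$$

*Proof.* Let $D=\dim A_{>a}$. Take an operator Schmidt decomposition $F=\sum_ic_iE_i\otimes G_i/D$ with $c_i>0$, Hermitian factors, and $\operatorname{Tr}E_iE_j=\operatorname{Tr}G_iG_j/D=\delta_{ij}$. The $G_i$ are traceless because $\operatorname{Tr}_{A_{>a}}F=0$. We have $\mathcal N_a(X)=\operatorname{Tr}[X]\rho_a+\sum_ic_i\operatorname{Tr}[G_i^TX]E_i$. Since $\operatorname{Tr}[\Phi(X\otimes Y)]=\operatorname{Tr}[X^TY]/D$, it follows that
$$\Omega_a-\rho_a\otimes\bar\rho_a=\sum_ic_i^2\,E_i\otimes\bar E_i .$$
The 2-norm of this operator is at least $c_{\max}^2$. The operator $\sqrt D\,PFP$ has at most $s^2$ Schmidt coefficients, each at most $c_{\max}$. Hence $\|PFP\|_1\le\sqrt{sD}\,\|PFP\|_2\le s^{3/2}c_{\max}$. ∎

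It remains to arrange the spectral conditions of Proposition 1. We remove the small eigenvalues of $\rho_a$ with the spectral filter. We then choose blocks across which the spectrum barely changes. Since the memory of a comb only becomes more mixed, few blocks are needed, however long the comb is.

The parameters are as follows. Put
$$\theta=10^{-11}r^{-8},\qquad J=\lceil10r\theta^{-1}\ln(1/\gamma)\rceil,$$
where $\gamma$ is the largest number of the form $2^{-j}$, $j\ge1$, with $12J\sqrt{r\gamma}\le\varepsilon$. Let $N$ be the least even integer with $N\ge2\cdot10^6r^6/\gamma$, and put
$$\alpha=\theta\gamma/10,\qquad\zeta=(\theta\gamma)^2/6,\qquad\upsilon=(4Nr^{3/2})^{-4}.$$
The number $N_1=\mathrm{poly}(r/\zeta)$ is fixed in Lemma 4. All these quantities and their inverses are at most $\mathrm{poly}(r/\varepsilon)$.

> **Algorithm 1.** Causal order verification
>
> **Input:** Black-box access to $\mathcal C$ and $\bar{\mathcal C}$, rank $r$, error $\varepsilon$.
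>
> 1. On $N_1$ copies of $C$, measure the diagram $y^{(k)}$ of every $L_k$, $0\le k\le n$. Reject if one has more than $r$ rows. Let $h_k=\max_{j\le k}H(y^{(j)}/N_1)$. The *candidate cuts* are $0$, $n$, and both $k-1$ and $k$ whenever $\lfloor h_{k-1}/\zeta\rfloor\ne\lfloor h_k/\zeta\rfloor$.
> 2. For each candidate $a$, use (S3) to estimate the top $r$ eigenvalues of $\rho_a$ with total error $\alpha$. Let $\hat T_j(a)$ be one minus the sum of the first $j$ estimates. Reject if $\hat T_r(a)>\alpha$.
> 3. Divide $[0,n]$ at candidate cuts into at most $J$ blocks $[a,b]$, so that each block has either $b=a+1$ or
> $$|\hat T_j(b)-\hat T_j(a)|\le2\theta(\gamma+\hat T_j(a))\quad\text{for all }j\le r. \tag{2}$$
> Reject if this is impossible.
> 4. For each block, estimate $\|\Omega_a-\rho_a\otimes\bar\rho_a\|_2^2$ within $\upsilon/3$. Reject if the estimate exceeds $\upsilon/2$.
> 5. For each block, pick $t\in[\gamma,2\gamma]$ at distance at least $\gamma/(2r)$ from the $r$ estimated eigenvalues of $\rho_a$. Let $s$ count the estimates above $t$, let $P$ project onto the eigenvalues of $\rho_a$ above $t$, and put $p=\operatorname{Tr}P\rho_a$ and $\varphi=P\rho_bP/p$.
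> 6. For each block with $b>a+1$, prepare copies of $\varphi$ with the spectral filter. Estimate within $0.01$ the rejection probability of $\mathtt{ranktest}(\varphi,s,N)$, with $R$ the range of $P$. Reject if the estimate exceeds $0.02$.
> 7. Accept.

The guarantees of Algorithm 1 are stated in the next theorem, which is proved in Appendix B.

**Theorem 1.** *Algorithm 1 is a verifier. It makes $\mathrm{poly}(r/\varepsilon)$ queries to $\mathcal C$ and $\bar{\mathcal C}$, independently of $n$ and of $d_1,\dots,d_n$. Its running time is polynomial in $r$, $1/\varepsilon$ and $\sum_k\log d_k$.*

For real channels, Theorem 1 holds in the access model of [4], and it removes the dependence on both $n$ and $d$ from the query complexity. The degree of the polynomial is large, and we have not tried to optimize it.

## IV. Verification without conjugate queries

### A. Combs with an accessible initial memory

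Most of Algorithm 1 deals with the hidden initial state of the memory. Suppose instead that the memory enters as an input, so that $\mathcal C$ maps $MA_1\cdots A_n$ to $B_1\cdots B_n$ with $\dim M=r$. Call $\mathcal C$ an *open staircase* if it is a staircase followed by discarding $M$.

> **Algorithm 2.** Verification of open staircases
>
> 1. Let $N$ be the least even integer with $N\ge\max\{128r^2,196/\varepsilon^2\}$.
> 2. Run $\mathtt{ranktest}(C,r,N)$ 36 times, with $R$ the reference system of the input $M$. Accept if all runs accept.

**Theorem 2.** *Algorithm 2 uses $O(r^2+\varepsilon^{-2})$ copies of the Choi state. It always accepts an open staircase, and it rejects with probability at least $2/3$ if $\|C-D\|_1>\varepsilon$ for every open staircase $\mathcal D$. Any test on Choi states with these guarantees needs $\Omega(r^2+\varepsilon^{-2})$ copies in the worst case.*

The proof is in Appendix C. For $r=1$ the upper bound is that of the product unitary test [6]. Theorem 2 extends it to sequential circuits with any memory dimension.

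### B. Limitation of verifiers without conjugates

With a hidden memory, the conjugate queries cannot be removed from Theorem 1. The following lower bounds are proved in Appendix D.

**Theorem 3.** *Let $r=2$. The following hold even if $\mathcal C$ is promised to have Kraus rank at most $2$.*

1. *If all wires are qubits and $n\ge2$, a verifier that receives only copies of $C$ needs $\Omega(\sqrt n/\varepsilon^2)$ copies.*
2. *If $n=2$, $d_1=2$, $d_2=d$ and $\varepsilon=1/5$, a verifier that queries only $\mathcal C$, even adaptively, needs $\Omega(\sqrt d)$ queries.*

By the second part, conjugate queries reduce the cost of this task from exponential in the number of qubits to constant. A separation of this kind was previously shown for testing whether a state is real [10].

## V. Discussion

We have shown that a claimed causal order can be checked with a number of queries set by the accuracy and by the amount of information the network loses. Two features of combs allow this, although it fails for matrix product states. The marginal on the inputs is fixed, which keeps the Schmidt coefficients from becoming small inside a block. The memory evolves unitally, which bounds the number of blocks.

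One case remains open: complex channels with a hidden memory and bounded wire dimension, when arbitrary queries to $\mathcal C$ are allowed but none to $\bar{\mathcal C}$. Theorem 3 does not exclude a bound independent of $n$ there, and we have no such algorithm. Our tests also measure many copies jointly and, as in [4], quantify errors on Choi states. It would be useful to know what can be verified with few copies at a time, or when the network is only close to a low-rank comb.

## References

1. H. J. Kimble, Nature **453**, 1023 (2008).
2. G. Chiribella, G. M. D'Ariano and P. Perinotti, Phys. Rev. Lett. **101**, 060401 (2008); Phys. Rev. A **80**, 022339 (2009).
3. C. Giarmatzi and F. Costa, npj Quantum Inf. **4**, 17 (2018).
4. G. Bai, Y.-D. Wu, Y. Zhu, M. Hayashi and G. Chiribella, *Efficient algorithms for causal order discovery in quantum networks*, arXiv:2012.01731.
5. G. Bai, Y.-D. Wu, Y. Zhu, M. Hayashi and G. Chiribella, *Quantum causal unravelling*, arXiv:2109.13166.
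6. A. W. Harrow and A. Montanaro, *Testing product states, quantum Merlin-Arthur games and tensor optimisation*, arXiv:1001.0017.
7. J. Beckey, F. G. Jeronimo and P. Wu, *An optimal analysis of the product test*, arXiv:2607.21477.
8. M. Soleimanifar and J. Wright, *Testing matrix product states*, SODA 2022.
9. B. Lovitz and A. Lowe, *Nearly tight bounds for testing tree tensor network states*, arXiv:2410.21417.
10. E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622.
11. A. M. Childs, A. W. Harrow and P. Wocjan, *Weak Fourier-Schur sampling, the hidden subgroup problem, and the quantum collision problem*, STACS 2007.
12. R. O'Donnell and J. Wright, *Quantum spectrum testing*, STOC 2015.
13. R. O'Donnell and J. Wright, *Efficient quantum tomography*, arXiv:1508.01907.
14. M. Hayashi and K. Matsumoto, Phys. Rev. A **66**, 022311 (2002); M. Christandl and G. Mitchison, Commun. Math. Phys. **261**, 789 (2006).
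15. H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, Phys. Rev. Lett. **87**, 167902 (2001).
16. S. Lloyd, M. Mohseni and P. Rebentrost, Nat. Phys. **10**, 631 (2014); S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols and T. J. Yoder, npj Quantum Inf. **3**, 13 (2017).
17. B. Yoshida and A. Kitaev, *Efficient decoding for the Hayden-Preskill protocol*, arXiv:1710.03363.
18. F. Verstraete and J. I. Cirac, Phys. Rev. B **73**, 094423 (2006).
19. I. Neri, É. Roldán and F. Jülicher, Phys. Rev. X **7**, 011019 (2017).
20. T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

## Appendix A: Proof of Proposition 1

We first approximate $\varphi$ by a matrix product state, and then replace its tensors by unitaries. Write $D_k=d_1\cdots d_k$.

**Lemma 2.** *Let $\rho$ be a state with $T_j(\rho)\ge(s-j)g$ for $0\le j<s$, and let $N\ge16s/g$ be even. Then weak Schur sampling on $\rho^{\otimes N}$ gives more than $s$ rows with probability at least $\frac18\min\{1,NT_s(\rho)\}$.*

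*Proof.* We find groups of letters $I_1<\dots<I_{s+1}$ such that the first $s$ have probability at least $g/4$ each, and the last has probability at least $w=\min\{T_s(\rho),g/4\}$.

If $\lambda_s\ge g/4$, take $s$ single letters and the tail. Otherwise exactly $j<s$ letters have probability at least $g/4$, and we take these singly. The other letters have total probability at least $(s-j)g$. Grouping them greedily gives at least $2(s-j)\ge s-j+1$ groups with probabilities in $[g/4,g/2)$.

The first half of the word meets $I_{s+1}$ with probability at least $1-e^{-Nw/2}\ge\frac14\min\{1,NT_s(\rho)\}$. The expected time to meet $I_s,\dots,I_1$ in this order is at most $4s/g\le N/4$. By Markov's inequality, this happens in the second half with probability at least $1/2$. Now apply (S2). ∎

**Lemma 3.** *Assume (a), (b) and $N\ge32s/\gamma$, and let $|\varphi\rangle$ purify $\varphi$. There is a projector $P_m$ on $RL_m$ such that $|\chi\rangle=P_m|\varphi\rangle$ satisfies $\||\varphi\rangle-|\chi\rangle\|^2\le1/(2N)$ and $\operatorname{rank}\chi_{RL_k}=s$ for all $0\le k\le m$.*

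*Proof.* Let $Q$ be a projector of rank $j<s$ on $RL_k$, and let $S$ project onto the support of $\operatorname{Tr}_{B_{\le k}}Q$. Then $Q\le S\otimes I$ and $\operatorname{rank}S\le jD_k$. The state $\sigma\otimes\pi_{A_{\le k}}$ has $sD_k$ eigenvalues, each at least $\gamma/D_k$. So (a) gives
$$T_j(\varphi_{RL_k})\ge(s-j)\gamma-1/(2N). \tag{3}$$

We truncate from left to right in the usual way [18]. Set $P_0=I$ and $|\chi_k\rangle=P_k|\varphi\rangle$. Here $P_k$ projects onto the leading $s$ eigenvectors of the marginal of $\chi_{k-1}$ on $RL_k$, omitting zero eigenvalues. Then $P_k\le P_{k-1}$. Let $\delta_k$ be the weight removed at step $k$, and let $\Delta_k=\delta_1+\dots+\delta_k=1-\langle\chi_k|\chi_k\rangle$.

Let $\Pi^{(k)}$ project onto diagrams with at most $s$ rows on $RL_k$, and put
$$|w_k\rangle=(I-\Pi^{(k)})|\chi_{k-1}\rangle^{\otimes N}.$$
By (S1) and (S2), $P_{k-1}^{\otimes N}$ fixes $|w_k\rangle$ and $P_k^{\otimes N}$ annihilates it. Hence the $|w_k\rangle$ are mutually orthogonal, and $\langle w_k|\varphi\rangle^{\otimes N}=\|w_k\|^2$. They all lie in the rejecting subspace of the test. Bessel's inequality gives
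$$\Pr[\text{reject}]\ge\sum_k\|w_k\|^2. \tag{4}$$

Suppose that $\Delta_m>1/(2N)$, and let $k^*$ be the first index with $\Delta_{k^*}>1/(2N)$. For $k\le k^*$, the squared norm of $|\chi_{k-1}\rangle^{\otimes N}$ is at least $1/2$. Compression by $P_{k-1}$ raises no eigenvalue of $\varphi_{RL_k}$, so it lowers each $T_j$ by at most $\Delta_{k-1}$. By (3), Lemma 2 applies to the normalized marginal with $g=\gamma/2$, and gives $\|w_k\|^2\ge\frac1{16}\min\{1,N\delta_k\}$. The sum in (4) then exceeds $1/32$, contrary to (b).

Thus $\Delta_m\le1/(2N)$. The ranks of $\chi=\chi_m$ are at most $s$ because $P_m\le P_k$. A smaller rank at cut $k$ would imply $T_{s-1}(\varphi_{RL_k})\le1/(2N)$, contrary to (3). ∎

*Proof of Proposition 1.* Take $\chi$ from Lemma 3 and put $\delta=2/N$. By (a) and the triangle inequality,
$$\beta(\chi_{RA_{\le k}},\sigma\otimes\pi_{A_{\le k}})^2\le\delta\quad\text{for all }k. \tag{5}$$
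Put $\xi=\sqrt{\delta/\gamma}$. Then $\xi^2\le1/(64s)$ in the first case of (c), and $\xi\le10^{-3}s^{-3}$ in the second.

For the rest of the proof, $\operatorname{tr}$ and $\operatorname{tr}_B$ denote traces divided by the dimension of the traced wires $A$ or $B$. Traces over $R$ and $M$ are not normalized. Schatten norms refer to $\operatorname{tr}$, and identity factors are omitted.

**Matrix form.** Choose a basis of $R$ in which $\sigma$ is diagonal. At each cut, choose an orthonormal basis of the $s$-dimensional support of $\chi$ to the right of the cut, and identify this support with $M=\mathbb C^s$. Expanding each basis in terms of the next gives square matrices $X_0:R\to M$ and $K_k:MA_k\to B_kM$ with
$$\operatorname{tr}_{A_k}K_k^\dagger K_k=I. \tag{6}$$
The coefficients of $\chi$ at cut $k$ are the entries of $X_k/\sqrt{D_k}$, where $X_k=K_k\cdots K_1X_0$. In particular, $\chi_{RA_{\le k}}=(X_k^\dagger X_k)^T/D_k$, and $\|X_k\|_2$ does not depend on $k$.

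**Two approximations.** Choose a unitary $V_k$ with $Z_k:=X_k\sigma^{1/2}V_k^\dagger\ge0$. Then
$$e_k:=\|X_k-V_k\sigma^{1/2}\|_2^2=\|X_k\|_2^2+1-2\operatorname{tr}Z_k$$
equals the left side of (5), so $e_k\le\delta$.

The unitary $V_k$ need not be a staircase, so we build a staircase greedily. Set $W_0=V_0$, $W_k=U_kW_{k-1}$ and $G_k=\operatorname{tr}_B[X_k\sigma^{1/2}W_k^\dagger]$. Choose the unitary $U_k:MA_k\to B_kM$ so that $K_kG_{k-1}U_k^\dagger\ge0$. Then $G_0=Z_0$ and $G_k=\operatorname{tr}_{B_k}[K_kG_{k-1}U_k^\dagger]\ge0$. Put
$$e'_k:=\|X_k-W_k\sigma^{1/2}\|_2^2=\|X_k\|_2^2+1-2\operatorname{Tr}G_k.$$

For $Z\ge0$ on $B_{<k}M$, define $f_k(Z)=\operatorname{tr}Z-\|K_kZ\|_1$. Since $\operatorname{tr}Z_k=\|K_kZ_{k-1}\|_1$ and $\operatorname{Tr}G_k=\|K_kG_{k-1}\|_1$, we have
$$e_k-e_{k-1}=2f_k(Z_{k-1}),\qquad e'_k-e'_{k-1}=2f_k(G_{k-1}). \tag{7}$$
The function $f_k$ is nonnegative by (6) and the Cauchy–Schwarz inequality. It is homogeneous, and it is superadditive by the triangle inequality. Hence it is monotone in the operator order.

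**Claim.** If $e'_k\le16\delta$, then $Z_k\ge\frac18\Lambda\otimes G_k$ for a projector $\Lambda$ on $B_{\le k}$ with $\operatorname{tr}\Lambda\ge\frac12$.

The claim gives $f_{k+1}(Z_k)\ge\frac1{16}f_{k+1}(G_k)$. Starting from $e'_0=e_0$, induction with (7) then gives $e'_k\le16e_k\le16\delta$ for all $k$. The matrix $W_m\sigma^{1/2}$ defines a state $\tau$ of the required form, and $\beta(\varphi,\tau)\le(2N)^{-1/2}+4\sqrt\delta\le7/\sqrt N$.

**Proof of the claim.** Let $Y=V_k\sigma V_k^\dagger$ and $\nu=\operatorname{tr}_BY$. Both are at least $\gamma I$. For a unit vector $u\in M$, put $x=\langle u|\nu|u\rangle^{1/2}=\|\langle u|V_k\sigma^{1/2}\|_2$. Since $\sqrt\delta\le\xi x$,
$$(1-\xi)x\le\|\langle u|X_k\|_2\le(1+\xi)x,\qquad\|\langle u|W_k\sigma^{1/2}\|_2\le(1+5\xi)x. \tag{8}$$
As $\xi\le1/8$, the Cauchy–Schwarz inequality gives $G_k\le2\nu$.

For Hermitian $X$, let $\operatorname{neg}(X)$ be the number of negative eigenvalues divided by $D_k$. This quantity is subadditive and invariant under congruence. We have
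$$Y^{-1/2}Z_kY^{-1/2}-I=Y^{-1/2}(X_k-V_k\sigma^{1/2})V_k^\dagger,$$
whose 2-norm is at most $\xi$. Therefore $\operatorname{neg}(Z_k-Y/2)\le4\xi^2$.

The operator $\Xi=\nu^{-1/2}Y\nu^{-1/2}$ has $\operatorname{tr}\Xi=\operatorname{tr}I$, so
$$\operatorname{tr}(\Xi-I-\ln\Xi)=\eta:=\ln(\det\nu/\det\sigma).$$
The function $z-1-\ln z$ is nonnegative, and it exceeds $1/6$ for $z\le1/2$. Therefore $\operatorname{neg}(Y-\nu/2)\le6\eta$.

Together these give $\operatorname{neg}(Z_k-\nu/4)\le4\xi^2+6\eta$. Since $Z_k\ge0$, it follows that $\nu^{-1/2}Z_k\nu^{-1/2}\ge\frac14(I-E)$ for a projector $E$ with $\operatorname{tr}E\le4\xi^2+6\eta$. Let $\Lambda$ project onto the kernel of $\operatorname{Tr}_ME$. Then $\Lambda\otimes I\le I-E$, and so
$$Z_k\ge\tfrac14\Lambda\otimes\nu\ge\tfrac18\Lambda\otimes G_k,\qquad\operatorname{tr}\Lambda\ge1-s(4\xi^2+6\eta).$$
In the first case of (c), we have $\nu=\sigma=I/s$ and $\eta=0$, and the claim follows.

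In the second case we must bound $\eta$. Let $\tilde\mu_k=\operatorname{tr}_BX_kX_k^\dagger$, which has the nonzero spectrum of $\chi_{RL_k}$. Since $\chi_{RL_m}=P_m\varphi P_m$, condition (c) gives $\det\tilde\mu_m\le e^{1/(24s)}\det\sigma$. By (8), $\nu\le(1-\xi)^{-2}\tilde\mu_k$.

Put $K=K_m\cdots K_{k+1}$. By (6), the map $\mathcal F(X)=\operatorname{tr}_B KXK^\dagger$ is a channel on $M$, and $\mathcal F(\tilde\mu_k)=\tilde\mu_m$. It also maps $\operatorname{tr}_BX_k\sigma^{-1}X_k^\dagger$ to $\operatorname{tr}_BX_m\sigma^{-1}X_m^\dagger$. Both of these operators lie between $(1-\xi)^2I$ and $(1+\xi)^2I$, because $\|X_j\sigma^{-1/2}-V_j\|_2\le\xi$ for every $j$. Hence $\mathcal F(I)\ge(1-4\xi)I$.

Let $Q$ project onto the $j$ smallest eigenvalues of $\tilde\mu_m$. Then $0\le\mathcal F^\dagger(Q)\le I$ and $\operatorname{Tr}\mathcal F^\dagger(Q)\ge j-4s\xi$. So the sum of these eigenvalues is at least $1-4s\xi$ times the corresponding sum for $\tilde\mu_k$. This holds for every $j$, and the logarithm is increasing and concave, so weak majorization gives $\det\tilde\mu_m\ge(1-4s\xi)^s\det\tilde\mu_k$.

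Altogether $\eta\le1/(24s)+12s^2\xi$. Thus $s(4\xi^2+6\eta)\le1/2$, which proves the claim. ∎

## Appendix B: Proof of Theorem 1

The first lemma controls all cuts at once, without a union bound over $n$. It resembles the infimum law for entropy production [19].

**Lemma 4.** *There is $N_1=\mathrm{poly}(r/\zeta)$ such that, for every $\mathcal C\in\mathsf{Comb}_r$, with probability at least $0.9$, step 1 gives $|h_k-H(\mu_k)|\le\zeta$ for all $k$.*

*Proof.* Run $N_1$ copies of the purified staircase, and measure $y^{(k)}$ right after tooth $k$. The state stays invariant under simultaneous permutations of the copies of $L_k$ and $M$. On such a vector, $\Pi_y$ has the same effect on either side. We may therefore regard the diagrams as produced on $M^{\otimes N_1}$, by alternating $\mathcal E_k^{\otimes N_1}$ with weak Schur sampling. By (S1), the average state at time $k$ is $\mu_k^{\otimes N_1}$.

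Fix a cut $b$ and put $h=H(\mu_b)+\zeta/4$. Call $y$ *low* if $H(y/N_1)\le h$, and *high* if $H(y/N_1)>h+\zeta/4$. Consider the event that $y^{(b)}$ is low and that $k<b$ is the last earlier time with a high diagram. By (S4), the high part of $\mu_k^{\otimes N_1}$ is at most $e^{-N_1(h+\zeta/4)}$ times the high part of $I$. So the probability of the event is at most this factor times its weight in the process started from the unnormalized state $I$, which is stationary by unitality.

These events are disjoint for different $k$, so their weights sum to at most $\sum_{y\text{ low}}\operatorname{Tr}\Pi_y\le(N_1+1)^{r^2}e^{N_1h}$. Hence
$$\Pr[y^{(b)}\text{ is low and an earlier diagram is high}]\le(N_1+1)^{r^2}e^{-N_1\zeta/4}. \tag{9}$$

Since $H(\mu_k)$ is nondecreasing, the cuts split into at most $1+2\zeta^{-1}\ln r$ intervals on which it varies by at most $\zeta/2$. For a large enough polynomial $N_1$, the following two statements hold together with probability at least $0.9$. By (S3) and continuity of entropy, $|H(y^{(k)}/N_1)-H(\mu_k)|\le\zeta/4$ at all endpoints. By (9), the event there occurs for no right endpoint. For $k$ in an interval $[a,b]$, we then have $H(\mu_a)-\zeta/4\le h_k\le H(\mu_b)+\zeta/2$. ∎

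The next lemma shows that a filtered comb passes the rank test, although its memory may leak into the directions that were filtered out.

**Lemma 5.** *Let $\mathcal C\in\mathsf{Comb}_r$, $a<b$ and $g>0$. Suppose that $\lambda_s(\mu_a)\ge\gamma$, that $\lambda_{s+1}(\mu_a)\le(1-g)\lambda_s(\mu_a)$, and that*
$$\ell_0:=\frac{T_s(\mu_b)-T_s(\mu_a)}{g}\le\frac\gamma5.$$
*Let $P$ project onto the top $s$ eigenvectors of $\rho_a$, and let $p=\operatorname{Tr}P\rho_a$. Then $\mathtt{ranktest}(P\rho_bP/p,s,N)$ rejects with probability at most $2N\ell_0/p$.*

*Proof.* Let $Q$ project onto the top $s$ eigenvectors of $\mu_b$, and define the positive functional
$$o_k(X)=\operatorname{Tr}[(I-Q)\,\mathcal E_b\cdots\mathcal E_{k+1}(X)].$$
Unitality gives $o_k(I)=r-s$. The functional $\operatorname{Tr}-o_k$ is positive too. So every projector $Q'$ of rank $s$ satisfies
$$0\le z\le c(I-Q')\ \Longrightarrow\ o_k(z)\ge\operatorname{Tr}z-c\,o_k(Q'). \tag{10}$$

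Let $\omega_a$ be the part of $\mu_a$ on its top $s$ eigenvectors, with support projector $Q_a$, and put $\ell=o_a(\omega_a)$. Then $o_a(Q_a)\le\ell/\lambda_s(\mu_a)$. Applying (10) to $z=\mu_a-\omega_a$ gives
$$T_s(\mu_b)=o_a(\mu_a)\ge\ell+T_s(\mu_a)-(1-g)\ell.$$
Thus $\ell\le\ell_0$.

Let $|\psi\rangle$ be the purification of $\rho_b$ by the memory. Truncate $P|\psi\rangle$ from left to right as in Lemma 3. On the memory, step $k$ splits $\mathcal E_k(\omega_{k-1})=\omega_k+z_k$ into its top $s$ eigencomponents and the rest. Put $\delta_k=\operatorname{Tr}z_k$ and $\Delta_k=\sum_{a<j\le k}\delta_j$. Then
$$\ell=o_k(\omega_k)+\sum_{a<j\le k}o_j(z_j). \tag{11}$$
Since unital channels do not decrease $T_s$, we have $\delta_k\le o_{k-1}(\omega_{k-1})\le\ell$. Since they do not decrease $T_{s-1}$, we have $\lambda_s(\omega_k)+\delta_k\ge\lambda_s(\omega_{k-1})$, and so $\lambda_s(\omega_k)\ge\gamma-\Delta_k$.

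We show $\Delta_k\le2\ell$ by induction. If $\Delta_{k-1}\le2\ell$, then $\Delta_k\le3\ell$, so $\lambda_s(\omega_j)\ge2\gamma/5$ for all $j\le k$. By (11), the support projector $Q_j$ of $\omega_j$ has $o_j(Q_j)\le1/2$. Now (10) with $c=\delta_j$ gives $o_j(z_j)\ge\delta_j/2$, and (11) gives $\Delta_k\le2\ell$.

The truncated vector passes the rank test with certainty. After normalization, its squared overlap with $P|\psi\rangle/\sqrt p$ is $1-\Delta_b/p$. So the rejection probability is at most $N\Delta_b/p$. ∎

*Proof of Theorem 1.*

**Cost.** If step 1 does not reject, there are at most $2+2\zeta^{-1}\ln r$ candidates. The algorithm therefore makes $\mathrm{poly}(r/\varepsilon)$ estimates, each to precision $1/\mathrm{poly}(r/\varepsilon)$. Steps 2 and 4 use (S3) and SWAP tests. The threshold in step 5 exists because $r$ open intervals of length $\gamma/r$ cannot cover $[\gamma,2\gamma]$.

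Suppose that the estimates in step 2 are accurate and that the step does not reject. Then $T_r(\rho_a)\le2\alpha$, all eigenvalues of $\rho_a$ are at distance at least $\gamma/(4r)$ from $t$, and
$$1\le\operatorname{rank}P=s\le r,\qquad 1-p=T_s(\rho_a)\le2r\gamma\le\tfrac12. \tag{12}$$
Each trial in step 6 can thus be simulated, with bias below $10^{-3}$, by $4N$ filters of error $10^{-4}/N$.

In total, $\mathrm{poly}(r/\varepsilon)$ queries make all estimates in steps 2, 4 and 6 accurate with probability at least $0.9$. The quantum subroutines are efficient, and step 3 is a shortest-path problem. From now on we assume that these estimates are accurate. Then (2) implies
$$|T_j(\rho_b)-T_j(\rho_a)|\le3\theta(\gamma+T_j(\rho_a))\quad\text{for all }j\le r. \tag{13}$$
Conversely, (13) with $\theta$ in place of $3\theta$ implies (2).

**Combs are accepted.** Let $\mathcal C\in\mathsf{Comb}_r$, and assume the conclusion of Lemma 4. Steps 1, 2 and 4 do not reject.

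If $a$ and $b>a+1$ are consecutive candidates, then $H(\mu_b)-H(\mu_a)\le3\zeta$. Let $u$ and $v$ be the sorted spectra of $\mu_a$ and $\mu_b$. Since $u$ majorizes $v$, we have $H(v)\ge-\sum_iu_i\ln v_i$. Pinsker's inequality then gives $\|u-v\|_1\le\sqrt{6\zeta}=\theta\gamma$, so (2) holds.

Label each cut $k$ by the integers $\lfloor\log_{1+\theta}(1+T_j(\mu_k)/\gamma)\rfloor$, $j=1,\dots,r$. They are nondecreasing in $k$ and at most $4\theta^{-1}\ln(1/\gamma)$. So the cuts with equal labels form at most $J/2$ intervals, and any two candidates $a<b$ in one interval satisfy (2). Keeping the first and last candidate of each interval gives a valid division. Thus step 3 does not reject.

Whichever division is chosen, (12) and (13) allow us to apply Lemma 5 to each block with $b>a+1$. We may take $g=1/(8r)$, and then $\ell_0\le72r^2\theta\gamma$. Since $N\le3\cdot10^6r^6/\gamma$, the rank test rejects with probability at most $4N\ell_0<0.01$. So step 6 does not reject, and the algorithm accepts with probability at least $0.8$.

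**Accepted channels are close to combs.** Let $\mathcal C$ be arbitrary, and suppose that the algorithm accepts with accurate estimates. Fix a block $[a,b]$, and put $\sigma=P\rho_aP/p$, so that $\sigma\ge\gamma I$ on $R$. Step 4 and Lemma 1 give $\|PFP\|_1\le1/(4N)$. Since $p\ge1/2$, condition (a) holds for $\varphi$.

If $b=a+1$, the extension property gives a state $\tau$, causal after $R$, with $\beta(\varphi,\tau)\le(2N)^{-1/2}$.

If $b>a+1$, step 6 gives condition (b). For $i\le s$, put $\lambda=\lambda_i(\rho_a)\ge\gamma$. Then $T_{i-1}(\rho_a)\le(r+1)\lambda$ and $T_i(\rho_a)\le r\lambda$. Since $\lambda_i=T_{i-1}-T_i$, inequality (13) gives $\lambda_i(\rho_b)\le(1+15r\theta)\lambda$. As $\lambda_i(\varphi)\le\lambda_i(\rho_b)/p$ and $15r^2\theta\le1/(24r)$, the second case of (c) holds. Proposition 1 supplies a state $\tau$, causal after $R$, with $\beta(\varphi,\tau)\le7/\sqrt N$.

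By (12), $\beta(\rho_b,\varphi)\le\sqrt{2(1-p)}\le2\sqrt{r\gamma}$. In both cases, therefore, $\beta(\rho_b,\tau)\le3\sqrt{r\gamma}$.

Finally we join the blocks. Suppose that $D^{(a)}$ is the Choi state of a comb on $L_a$ with $\beta(\rho_a,D^{(a)})\le e$. Then $\beta(\tau_{L_a},D^{(a)})\le e+3\sqrt{r\gamma}$. For $k=a+1,\dots,b$, the state $\tau_{L_k}$ extends $\tau_{L_{k-1}}\otimes\pi_{A_k}$. So $D^{(k-1)}\otimes\pi_{A_k}$ has an extension $D^{(k)}$ with
$$\beta(\tau_{L_k},D^{(k)})=\beta(\tau_{L_{k-1}},D^{(k-1)}).$$
Each $D^{(k)}$ satisfies (1), and $\beta(\rho_b,D^{(b)})\le e+6\sqrt{r\gamma}$. Starting from $D^{(0)}=1$, after at most $J$ blocks we obtain a comb with $\|C-D^{(n)}\|_1\le12J\sqrt{r\gamma}\le\varepsilon$. Hence a channel that is $\varepsilon$-far from all combs is accepted with probability at most $0.1$. ∎

## Appendix C: Proof of Theorem 2

For an open staircase, every $C_{RL_k}$ has rank at most $r$, so the test always accepts. For any channel, condition (a) holds exactly with $\sigma=I/r$. If one run rejects with probability at most $1/32$, Proposition 1 gives an open staircase with $\|C-D\|_1\le14/\sqrt N\le\varepsilon$. Otherwise all runs accept with probability at most $(31/32)^{36}<1/3$.

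For the lower bound in $r$ we follow [12]. Take $n=1$ and $d_1=2$. The vectorizations of $U^{\otimes N}$, for unitary $U$, span the symmetric subspace. Hence the supports of $D^{\otimes N}$, for open staircases $\mathcal D$, span all components with at most $r$ rows. A test that always accepts open staircases must accept this whole space. The completely depolarizing channel has Choi state at distance at least $3/2$ from all states of rank at most $r$. By (S2), it is rejected with probability at most
$$\binom N{r+1}\frac1{(r+1)!}\le\left(\frac{e^2N}{(r+1)^2}\right)^{r+1}.$$
Thus $N=\Omega(r^2)$.

For the lower bound in $\varepsilon$, discard $M$ and apply either the identity or $e^{i\varepsilon Z\otimes Z}$ to two qubits. The two Choi states have purifications with overlap $\cos\varepsilon$, so distinguishing them takes $\Omega(\varepsilon^{-2})$ copies. Let $\Phi_0,\Phi_1$ be the Choi vectors of $I,Z$ on $A_1B_1$. The observable $i(|\Phi_1\rangle\langle\Phi_0|-|\Phi_0\rangle\langle\Phi_1|)\otimes Z_{A_2}$ has norm one. Its mean is $\sin2\varepsilon>\varepsilon$ on the second Choi state, and zero on every open staircase. So the test must distinguish the two. ∎

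## Appendix D: Proof of Theorem 3

**Part 1.** Put $m=n-1$, $v=\varepsilon/\sqrt m$ and $u=\sqrt{1-v^2}$. A memory qubit starts in $|+\rangle$, and the first tooth applies a controlled-$Z$ between it and $A_1$. This gives the isometry $V=(I\otimes|0\rangle+Z\otimes|1\rangle)/\sqrt2$. For $k=2,\dots,n$, apply
$$K_k=\mathrm{CNOT}_{k\to M}\,(uI+w\,x_k\,v\,Z_MX_k),$$
where $X,Z$ are Pauli matrices, the $x_k$ are independent uniform signs, and $w\in\{1,i\}$. Then discard the memory. For $w=i$ each $K_k$ is unitary, so the channel is in $\mathsf{Comb}_2$.

For $w=1$, direct calculation gives
$$K_k^\dagger K_k=I+2uv\,x_kZ_MX_k,\qquad K_k^\dagger Z_MK_k=(u^2-v^2)Z_MZ_k.$$
Hence $K=K_n\cdots K_2$ satisfies $K^\dagger K=I+Z_M\otimes\Gamma$, where
$$\Gamma=2uv\sum_{k=2}^nx_k(u^2-v^2)^{k-2}Z_2\cdots Z_{k-1}X_k.$$
Since $V^\dagger Z_MV=0$, the product $KV$ is an isometry. It defines a channel of Kraus rank at most $2$.

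The terms of $\Gamma$ anticommute, so $\Gamma^2=\kappa I$ with $\kappa=1-(1-2v^2)^{2m}\ge1-e^{-4\varepsilon^2}>\varepsilon^2$. The observable $X_{A_1}X_{B_1}\otimes\Gamma_{A_{>1}}/\sqrt\kappa$ has norm one. Its mean is $\sqrt\kappa$ on this Choi state, and zero on every comb because $\Gamma$ is traceless. So the verifier must reject when $w=1$.

The purified Choi state is
$$\sum_{S\subseteq\{2,\dots,n\}}u^{m-|S|}(wv)^{|S|}\Big(\prod_{k\in S}x_k\Big)|\psi_S\rangle.$$
The unit vectors $|\psi_S\rangle$ do not depend on $w$ or $x$. They are orthogonal, since $S$ is the set of wires whose input and output bits differ.

Project $N$ copies onto the tuples $(S_1,\dots,S_N)$ of pairwise disjoint sets. This removes weight $q\le m\binom N2v^4$, and changes the state by at most $2\sqrt q$ in trace norm. Averaging over $x$ then removes the coherence between tuples with different unions. For a fixed union, $w$ contributes only a global phase. So the projected averages for $w=1$ and $w=i$ coincide, and the original averages differ by at most $4\sqrt q\le4N\varepsilon^2/\sqrt{2m}$. A verifier needs this to be at least $2/3$, so $N=\Omega(\sqrt n/\varepsilon^2)$.

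**Part 2.** For a $2\times2$ array $X=(X_{ej})$ of $d\times d$ matrices, consider the map with Kraus operators $\sum_j|j\rangle\langle j|\otimes X_{ej}$, where $e,j\in\{0,1\}$. We compare two ensembles of channels.

In the first, $X$ is a Haar random unitary of size $2d$. The channel copies the first input bit into the memory and applies $X$ to $MA_2$, so it is in $\mathsf{Comb}_2$.

In the second, $X_{ej}=U_{ej}/\sqrt2$ for four independent Haar random unitaries. Put $S=\frac12\sum_eU_{e1}^\dagger U_{e0}$. The block $\langle00|C_{A_1B_1A_2}|11\rangle$ equals $S^T/(2d)$, whereas for a comb it is a multiple of $I$. Pairing with the traceless part of $S$, which has operator norm at most $2$, shows that every comb satisfies
$$\|C-D\|_1\ge\min_c\frac{\|S-cI\|_1}{d}\ge\frac12\left(\frac{\operatorname{Tr}S^\dagger S}{d}-\frac{|\operatorname{Tr}S|^2}{d^2}\right).$$
The right side tends to $1/4$ in probability as $d\to\infty$. So a verifier accepts the second ensemble with probability at most $1/3+o(1)$.

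We compare both ensembles with Gaussian matrices, using a relative-error estimate of the kind in [20]. Let $\mathsf M(X)=\mathbb E\,(|X\rangle\!\rangle\langle\!\langle X|)^{\otimes N}$. For a matrix of size $D$ with independent complex Gaussian entries of variance $1/D$, this is $N!/D^N$ times the symmetric projector. For a Haar random unitary of size $D\ge2N$, it has the same support. By Schur orthogonality and the hook-content formula, its eigenvalues are $N!/\prod_{(i,j)\in y}(D+j-i)$, one for each diagram $y$. The two operators thus agree within a factor $e^{2N^2/D}$ in the operator order.

For independent blocks with phase-invariant distributions, $\mathsf M(X)$ is a sum over the numbers $N_{ej}$ of times that each block occurs. Each term is a fixed completely positive image of the tensor product of the block moments. Since $\sum N_{ej}^2\le N^2$, the second ensemble is within a factor $e^{2N^2/d}$ of the Gaussian ensemble of variance $1/(2d)$. Therefore, for $N\le d/2$,
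$$\mathsf M(\text{first})\le e^{3N^2/d}\,\mathsf M(\text{second}).$$

The acceptance probability of any adaptive algorithm with $N$ queries is a positive linear functional of $C^{\otimes N}$ [2], and $C$ is a fixed completely positive image of $|X\rangle\!\rangle\langle\!\langle X|$. Thus $2/3\le e^{3N^2/d}(1/3+o(1))$, and $N=\Omega(\sqrt d)$. ∎
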